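# On Douglas–Rachford operators that determine their functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford operator of two convex functions does not change when the pair is shifted or replaced by its Fenchel dual. We ask whether it loses any other information. For generic symmetric linear relations on $\mathbb R^n$, it loses at least $n$ parameters. In contrast, we prove that a generic pair of convex functions on $\mathbb R^n$, $n\ge2$, is determined by its Douglas–Rachford operator up to shift and duality. So is almost every pair of maxima of at least $n+1$ affine functions. The generic result follows from a unique factorization theorem for compositions of reflected proximal mappings.

## 1 Introduction

The setting of this note is
$$X=\mathbb R^n,\qquad n\ge 2,$$
with its usual inner product and norm. A maximally monotone operator $A\colon X\rightrightarrows X$ has resolvent $J_A=(\mathrm{Id}+A)^{-1}$ and reflected resolvent $R_A=2J_A-\mathrm{Id}$. The reflected resolvents are exactly the nonexpansive self-maps of $X$. To find a zero of $A+B$, the algorithm of Lions and Mercier [7] iterates the *Douglas–Rachford operator*
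$$T_{A,B}=\tfrac12(\mathrm{Id}+R_BR_A).$$
Let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on $X$. When $A=\partial f$ and $B=\partial g$ with $f,g\in\Gamma_0(X)$, we write $\operatorname{Prox}_f$, $R_f$ and $T_{f,g}$.

Different pairs can have the same operator. Eckstein [5, Lemma 3.6] (see also [1, Corollary 4.3]) proved that $T_{f,g}$ is unchanged when $(f,g)$ is replaced by its *dual* $(f^*,g^*(-\,\cdot))$. It is also unchanged by the *shift* to
$$\big(f(\cdot-w)-\langle w,\cdot\rangle,\ g(\cdot-w)+\langle w,\cdot\rangle\big),\qquad w\in X,$$
which translates the objective $f+g$. We call $(\tilde f,\tilde g)$ *equivalent* to $(f,g)$ if, up to additive constants, it is a shift of $(f,g)$ or of its dual. In terms of reflected resolvents, this means
$$R_{\tilde f}=UR_f,\qquad R_{\tilde g}=R_gU^{-1},\qquad\text{where } Ux=\pm x+2w. \tag{1}$$
We call $(f,g)$ *identifiable* if every pair in $\Gamma_0(X)^2$ with the same Douglas–Rachford operator is equivalent to it.

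Our question comes from the work of Bauschke, Schaad and Wang [3]. They proved that, for symmetric linear relations, $T_{A,B}$ is generically not a proximal mapping. Xue [12] later took up this failure for general operators. Since $\operatorname{Prox}_h=T_{0,h}$, these papers concern one particular coincidence between Douglas–Rachford operators, namely $T_{f,g}=T_{0,h}$. It is natural to ask for all coincidences.

The simplest example is discouraging. If $f$ and $g$ are the indicator functions of two lines through the origin in $\mathbb R^2$, then $R_gR_f$ is the rotation by twice the angle between them. Turning both lines together therefore does not change $T_{f,g}$. In fact, in the class studied in [3], identifiability fails on an open dense set (Remark 3.6).

*We show that, among all pairs of convex functions, identifiability is generic, and that it holds for polyhedral pairs under explicit nondegeneracy conditions.*

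This is a converse to Eckstein's self-duality theorem. For a generic pair, we also list all pairs of maximally monotone operators with the same Douglas–Rachford operator. We are not aware of earlier uniqueness results of this kind.

The proofs treat the reflected proximal mapping of a polyhedral function as a flat folding of $X$. We use the classical closing condition for flat foldings (see, e.g., Robertson [9]) and an $n$-dimensional form of part of the angle condition of Dacorogna, Marcellini and Paolini [4] for functions with orthogonal Hessian. A related use of Baire category is due to Kirchheim, Spadaro and Székelyhidi [6], who showed that a typical nonexpansive map preserves the lengths of rectifiable curves.

Section 2 collects what we need about reflected proximal mappings, foldings and polyhedral functions. The theorems are in Section 3. Unexplained notation follows [2] and [11].

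## 2 Auxiliary results

### 2.1 Reflected proximal mappings

Put $\mathcal R=\{R_f\mid f\in\Gamma_0(X)\}$. Moreau [8] proved that the proximal mappings are the nonexpansive gradients of convex functions. Hence $\mathcal R$ *is the set of all nonexpansive gradient maps* $X\to X$. In particular,
$$R\in\mathcal R,\ \ U\text{ an isometry of }X\quad\Longrightarrow\quad U^{-1}RU\in\mathcal R. \tag{2}$$

We give $\mathcal R$ the topology of pointwise, equivalently locally uniform, convergence. This corresponds to graphical convergence of subdifferentials, as in [3], and is completely metrizable. A property is *generic* if it holds on a countable intersection of open dense sets. Genericity of $(f,g)$ refers to $(R_f,R_g)\in\mathcal R^2$.

If a sequence in $\Gamma_0(X)$ increases to $f\in\Gamma_0(X)$, or is finite and converges locally uniformly to $f$, then it epi-converges, and the proximal mappings converge pointwise [11, Chapters 7 and 12]. Thus maxima of finitely many affine functions give a dense subset of $\mathcal R$.

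For maps $G,G'\colon K\to X$, we write $G\sim G'$ on $K$ if
$$\|Gx-Gy\|=\|G'x-G'y\|\qquad(x,y\in K).$$
Equivalently, $G=UG'$ on $K$ for some isometry $U$ of $X$. This $U$ is unique if $\operatorname{aff}G'(K)=X$.

For $(R_1,\dots,R_k)\in\mathcal R^k$, we always write
$$N_0=\mathrm{Id},\qquad N_j=R_j\cdots R_1 .$$
The tuple is *nondegenerate on* $K$ if, whenever $0\le i<j\le k$, we have $\operatorname{aff}N_j(K)=X$ and $N_i\not\sim N_j$ on $K$.

**Lemma 2.1.** *Let $k\geq1$, let $K\subseteq X$ be infinite, and let $V$ be an open ball. The following properties are generic in $\mathcal R^k$.*

(i) *The tuple is nondegenerate on $K$.*

(ii) *If $L\in\mathbb R^{n\times n}$ and $LN_k$ is a gradient on $V$, then $L\in\mathbb R\,\mathrm{Id}$ when $k=1$, and $L=0$ when $k\ge2$.*

(iii) *Every $R_j$ is surjective.*

*Proof.* By mollification and scaling, the smooth members of $\mathcal R$ with Lipschitz constant less than $1$ form a dense subset $\mathcal R_0$. Take $R\in\mathcal R_0$ and finitely many distinct points $x_i$. By adding gradients of cut-off quadratic polynomials, we can make any sufficiently small changes to the vectors $Rx_i$ and the symmetric matrices $DR(x_i)$, while staying in $\mathcal R_0$ and close to $R$.

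(i) The property is open. For density, pick $n+1$ distinct points of $K$. Perturb $R_1,\dots,R_k\in\mathcal R_0$ in turn so that the images of these points are affinely independent at every stage. Their mutual distances then decrease strictly at every stage, and the tuple is nondegenerate.

(ii) The property fails exactly when $LN_k$ is a gradient on $V$ for some $L$ of norm $1$, with $L$ required to be traceless if $k=1$. Uniform limits of continuous gradients are gradients, so by compactness failure is a closed condition.

For density, pick $n^2$ distinct points $x_i\in V$, and arrange as in (i) that their images are distinct at every stage. With these images fixed, the symmetric matrices $S_{j,i}=DR_j(N_{j-1}x_i)$ can be varied independently in open sets. Moreover, $DN_k(x_i)=S_{k,i}\cdots S_{1,i}$.

Let $k\ge2$. These $n^2$ products span $\mathbb R^{n\times n}$ unless a certain polynomial in the $S_{j,i}$ vanishes. This polynomial is nonzero, because every matrix unit is a product of two symmetric matrices: $E_{aa}=E_{aa}^2$, and $E_{ab}=E_{aa}(E_{ab}+E_{ba})$ for $a\ne b$. So we may arrange that the products span. If $LN_k$ is then a gradient on $V$, the matrix $LM$ is symmetric for every $M$, which forces $L=0$.

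If $k=1$, we arrange instead that the $S_{1,i}$ span the symmetric matrices. Then $Lvv^{\mathsf T}$ is symmetric for every $v$, so $L$ is scalar.

(iii) Fix $m\in\mathbb N$. Consider the $R\in\mathcal R$ for which there is $r>0$ such that $\langle Rx,x\rangle>mr$ whenever $\|x\|=r$. They form an open set. This set is dense, because $\mathrm{Id}-R_f$ is bounded when $f$ is a maximum of finitely many affine functions. By Brouwer's theorem, the range of each such $R$ contains the ball of radius $m$ about $0$. Intersect over $m$. ∎

### 2.2 Foldings

A *subdivision* is a finite polyhedral complex with union $X$. Its members of codimension $0$, $1$ and $2$ are its *cells*, *walls* and *ridges*. We use two standard connectedness facts.

* **(C1)** Any two cells that meet a given connected open set are joined by a chain of such cells in which consecutive ones share a wall. In particular, the same holds for the cells containing a given point.
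* **(C2)** Any two facets of an $n$-dimensional polyhedron containing no line are joined by a chain of facets in which consecutive ones share a face of dimension $n-2$.

For a unit vector $\nu$, put $\rho_\nu=\mathrm{Id}-2\nu\nu^{\mathsf T}$. Note that
$$S\text{ and }S\rho_\nu\text{ symmetric}\quad\Longrightarrow\quad \nu\text{ is an eigenvector of }S. \tag{3}$$

If a map $G$ with values in $X$ is isometric on a cell $C$, it agrees there with a unique isometry $G_C$ of $X$. Suppose that $G$ is also isometric on a cell $C'$ sharing a wall $\sigma$ with $C$. Then either $G_{C'}=G_C$, or $G_C^{-1}G_{C'}$ is the reflection in $\operatorname{aff}\sigma$. In the second case we say that $G$ *folds* $\sigma$.

In the plane, part (ii) of the next lemma follows from the angle condition in [4].

**Lemma 2.2.** *Let a ridge lie in exactly four cells and four walls, and let $G$ be isometric on each of these cells.*

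(i) *If the walls lie in four distinct hyperplanes, then $G$ folds all of them or none.*

(ii) *Suppose that the walls have, in cyclic order, the unit normals $\nu,\mu,\nu,\rho_\nu\mu$, where $\mu$ is neither parallel nor orthogonal to $\nu$. If $G$ is a gradient, then it folds neither the second wall nor the fourth.*

*Proof.* Going once around the ridge shows that the product of the reflections in the folded walls is the identity. So the number of folded walls is even, and if it is two, those walls lie in one hyperplane. This gives (i).

In (ii), the vectors $\nu,\mu,\rho_\nu\mu$ are pairwise nonparallel. If the conclusion fails, all four walls are therefore folded. Let $S$ be the linear part of $G$ on the cell between the first two walls. The matrices $S$, $S\rho_\nu$ and $S\rho_\mu$ are symmetric. By (3), $\nu$ and $\mu$ are eigenvectors of $S$. Since they are not orthogonal, $S=\pm\mathrm{Id}$ on the plane $\Pi=\operatorname{span}\{\nu,\mu\}$.

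The same argument for the cell on the other side of the first wall gives $S\rho_\nu=\pm\mathrm{Id}$ on $\Pi$. Hence $\rho_\nu=\pm\mathrm{Id}$ on $\Pi$, which is false. ∎

### 2.3 Polyhedral functions

Write $\operatorname{par}F$ for the linear subspace parallel to $\operatorname{aff}F$. Let $f\in\Gamma_0(X)$ have a polyhedral epigraph. The *faces of $f$* are the nonempty sets $\partial f^*(u)$, that is, the projections of the nonvertical faces of the epigraph. On the relative interior of a face $F$, the subdifferential $\partial f$ has a constant value $F^*$.

By the usual duality between faces and normal cones, $F\mapsto F^*$ is an inclusion-reversing bijection onto the faces of $f^*$, and
$$\operatorname{par}F^*=(\operatorname{par}F)^\perp,\qquad \operatorname{gra}\partial f=\bigcup_F F\times F^*.$$
By Minty's theorem, $(x,u)\mapsto x+u$ maps $\operatorname{gra}\partial f$ bijectively onto $X$. Consequently
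$$\Sigma_f=\{F+H^*\mid F\subseteq H\text{ are faces of }f\}$$
is a subdivision, in which $F+H^*$ has codimension $\dim H-\dim F$. For indicator functions, this is Robinson's normal manifold [10].

We have $R_f(x+u)=x-u$ for $(x,u)\in\operatorname{gra}\partial f$. So $R_f$ is isometric on each cell $F+F^*$. Its linear part $S_F$ there equals $\mathrm{Id}$ on $\operatorname{par}F$ and $-\mathrm{Id}$ on $(\operatorname{par}F)^\perp$. In particular, $R_f$ *folds every wall of* $\Sigma_f$.

If $F\subset H$ and $\dim H=\dim F+2$, then exactly two faces $E_1,E_2$ lie strictly between them. The ridge $F+H^*$ thus lies in four cells and in the four walls $F+E_i^*$ and $E_i+H^*$. These walls have respective unit normals
$$v_i\in\operatorname{par}E_i\cap(\operatorname{par}F)^\perp,\qquad v_i'\in\operatorname{par}H\cap(\operatorname{par}E_i)^\perp .$$
All four normals lie in one plane, $v_i'\perp v_i$, and $v_1$ is not parallel to $v_2$.

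We call $f$ *oblique* if $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have nonempty interiors and no face of $f$ has a right dihedral angle. The last condition means that $\langle v_1,v_2\rangle\neq0$ at every ridge. It implies that the four walls at each ridge lie in distinct hyperplanes. The condition on the domains implies that the epigraphs of $f$ and $f^*$ have vertices. Hence no face of $f$ or $f^*$, and no cell of $\Sigma_f$, contains a line.

**Example 2.3.** The indicator function of an $n$-dimensional polytope is oblique if none of its faces, including the polytope itself, has a right dihedral angle.

Next, let $m\ge n+1$ and
$$f=\max_{1\le i\le m}\big(\langle a_i,\cdot\rangle+\alpha_i\big). \tag{4}$$
Suppose that any $n+1$ of the slopes $a_i$ span an $n$-simplex in which no face has a right dihedral angle. This excludes only a proper algebraic set of slopes, because each of the finitely many conditions holds for a regular simplex.

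Then $f$ is oblique. Indeed, $\operatorname{dom}f=X$ and $\operatorname{dom}f^*=\operatorname{conv}\{a_i\}$. At a ridge, $E_1^*$ and $E_2^*$ are convex hulls of slopes and have dimension less than $n$, so they are simplices with the common facet $H^*$. Up to supplement, the angle between $v_1'$ and $v_2'$ is a dihedral angle of the simplex $\operatorname{conv}(E_1^*\cup E_2^*)$. It is not a right angle, so neither is the angle between $v_1$ and $v_2$.

For a nonempty open convex set $V$, let $\mathcal C_f(V)$ be the family of cells of $\Sigma_f$ that intersect some cell meeting $V$. By (C1), this family is connected through shared walls.

**Lemma 2.4.** *Let $f$ be oblique.*

(i) *If $G$ is isometric on every cell in $\mathcal C_f(V)$, then $G\sim\mathrm{Id}$ on $V$ or $G\sim R_f$ on $V$.*

(ii) *Any two walls of $\Sigma_f$ are joined by a chain of walls in which consecutive ones share a ridge. Every open half-space meets a wall.*

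(iii) *If $L$ is orthogonal and $LR_f$ is a gradient, then $L=\pm\mathrm{Id}$.*

*Proof.* (i) Let the cell $C$ meet $V$. Lemma 2.2(i) applies at every ridge of $C$. By (C2), $G$ folds all walls of $C$ or none. By (C1), the same alternative holds for all cells meeting $V$. If none of their walls is folded, $G_C$ does not depend on $C$. If all are folded, $G_C\,((R_f)_C)^{-1}$ does not depend on $C$.

(ii) The first claim follows from (C1) and (C2). An open half-space meeting no wall would lie in one cell, and that cell would contain a line.

(iii) Every $LS_F$ is symmetric. Take an $n$-dimensional face $H$ of $f$. Since $S_H=\mathrm{Id}$, the matrix $L$ is symmetric. If $F$ is a facet of $H$ with unit normal $\nu$, then $S_F=\rho_\nu$, so $\nu$ is an eigenvector of $L$ by (3). Normals of adjacent facets are not orthogonal. By (C2), all the normals thus have the same eigenvalue. They span $X$, because $H$ contains no line. ∎

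**Lemma 2.5.** *Let $V$ be an open ball of radius $r$, and let $K$ be the concentric closed ball of radius $2r$. Every nonempty open set $O\subseteq\mathcal R$ contains some $R_f$ such that $f$ is oblique and all cells in $\mathcal C_f(V)$ lie in $K$.*

*Proof.* Choose $R\in O$ with Lipschitz constant $\theta<1$. Approximate it using a function (4), repeating affine pieces if necessary, and perturb the slopes as in Example 2.3. This gives an oblique $f$ with $R_f\in O$ and $\|R_fx-Rx\|<(1-\theta)r/4$ on $K$. If $x,y\in K$ lie in one cell, then
$$\|x-y\|=\|R_fx-R_fy\|<\theta\|x-y\|+(1-\theta)r/2,$$
so $\|x-y\|<r/2$. By convexity, a cell meeting $V$ lies in the concentric open ball of radius $3r/2$, and a cell meeting that ball lies in $K$. ∎

## 3 Main results

Call a map $G\colon K\to X$ *intermediate for $N$ on $K$* if
$$\|Nx-Ny\|\le\|Gx-Gy\|\le\|x-y\|\qquad(x,y\in K).$$
This holds whenever $N=G'G$ on $K$ with $G$ and $G'$ nonexpansive. The partial products $N_j$ are intermediate for $N_k$. Generically there are no other intermediate maps up to isometry, even locally.

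**Theorem 3.1.** *Let $k\ge0$. A generic $(R_1,\dots,R_k)\in\mathcal R^k$ has the following property. If $\Omega\subseteq X$ is nonempty, open and connected, and $G$ is intermediate for $N_k$ on $\Omega$, then*
$$G=UN_j\quad\text{on }\Omega$$
*for some isometry $U$ and some $j\in\{0,\dots,k\}$.*

*Proof.* We use induction on $k$. For $k=0$, the map $G$ preserves distances and the claim is clear. Let $k\ge1$, and fix balls $V$ and $K$ as in Lemma 2.5. We first show that the following property is generic:
$$\text{every $G$ intermediate for $N_k$ on $K$ satisfies $G\sim N_j$ on $V$ for some $j$.} \tag{5}$$

*Step 1: (5) defines a $G_\delta$ set.* For $\varepsilon>0$, let $Z_\varepsilon$ be the set of tuples that admit a map $G$, intermediate for $N_k$ on $K$, with
$$\min_{0\le j\le k}\ \sup_{x,y\in V}\Big|\,\|Gx-Gy\|-\|N_jx-N_jy\|\,\Big|\ge\varepsilon .$$
We may require $G$ to vanish at the centre of $K$. The Arzelà–Ascoli theorem then shows that $Z_\varepsilon$ is closed. Property (5) holds exactly outside $\bigcup_m Z_{1/m}$.

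*Step 2: (5) holds on a dense set.* Let $O\subseteq\mathcal R$ and $O'\subseteq\mathcal R^{k-1}$ be nonempty and open. Choose $R_1=R_f\in O$ by Lemma 2.5. The subdivision $\Sigma_f$ has finitely many walls $\sigma$, and each $R_1(\sigma)$ is infinite since $n\ge2$. By the induction hypothesis and Lemma 2.1(i), we can choose $(R_2,\dots,R_k)\in O'$ that satisfies the theorem and is nondegenerate on every $R_1(\sigma)$. For $k=1$ there is nothing to choose. Put $M_1=\mathrm{Id}$ and $M_j=R_j\cdots R_2$, so that $N_j=M_jR_1$.

Let $G$ be intermediate for $N_k$ on $K$, and let $C\in\mathcal C_f(V)$. Since $R_1$ is isometric on $C$, the map $G\circ(R_1|_C)^{-1}$ is intermediate for $M_k$ on $R_1(C)$. The induction hypothesis applies to the interior of this set. By continuity, there are an isometry $U_C$ and an index $j(C)\in\{1,\dots,k\}$ such that
$$G=U_CM_{j(C)}R_1\quad\text{on }C.$$
If $C,C'\in\mathcal C_f(V)$ share a wall $\sigma$, then $U_CM_{j(C)}=U_{C'}M_{j(C')}$ on $R_1(\sigma)$. Nondegeneracy gives $j(C)=j(C')$, and it gives $U_C=U_{C'}$ if this index is at least $2$.

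Thus $j(C)$ has a constant value $j$ on $\mathcal C_f(V)$. If $j\ge2$, then $U_C$ is constant too, and $G\sim N_j$ on $V$. If $j=1$, then $G$ is isometric on every cell in $\mathcal C_f(V)$, and Lemma 2.4(i) gives $G\sim N_0$ or $G\sim N_1$ on $V$. So (5) holds for our tuple.

*Step 3: from balls to $\Omega$.* Call a ball rational if its centre and radius are rational. A generic tuple satisfies (5) for every rational ball $V$ and is nondegenerate on every rational ball.

Given $\Omega$ and $G$, cover $\Omega$ by rational balls $V$ whose closed doubles lie in $\Omega$. On each of them, $G=U_VN_{j(V)}$. If two of them overlap, their intersection contains a rational ball, so their indices and isometries agree. Since $\Omega$ is connected, the result follows. ∎

The case $k=2$ answers our question.

**Theorem 3.2.** *For a generic pair $(f,g)$, the following hold.*

(i) *Two maximally monotone operators $A,B$ satisfy $T_{A,B}=T_{f,g}$ if and only if, for some isometry $U$, the pair $(R_A,R_B)$ is one of*
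$$(U,\ R_gR_fU^{-1}),\qquad (UR_f,\ R_gU^{-1}),\qquad (UR_gR_f,\ U^{-1}).$$

(ii) *Let $\tilde f,\tilde g\in\Gamma_0(X)$, and suppose that $T_{\tilde f,\tilde g}=T_{f,g}$ on a nonempty connected open set $\Omega$. Then $\operatorname{Prox}_{\tilde f}-\operatorname{Prox}_f$ or $\operatorname{Prox}_{\tilde f}-\operatorname{Prox}_{f^*}$ is constant on $\Omega$.*

(iii) *The pair $(f,g)$ is identifiable.*

*Proof.* Put $(R_1,R_2)=(R_f,R_g)$. Generically, this pair satisfies Theorem 3.1 and Lemma 2.1(iii), and both $N_1$ and $N_2$ satisfy Lemma 2.1(ii) on every rational ball.

(i) Suppose that $R_BR_A=N_2$. Then $R_A$ is intermediate for $N_2$, so $R_A=UN_j$ with $j\in\{0,1,2\}$. This map is surjective, so it determines $R_B$, and we obtain the listed pairs. The converse is clear.

(ii) Again $R_{\tilde f}=UN_j$ on $\Omega$. If $j=2$, then $UN_2$ is a gradient on $\Omega$. If $j=0$, then $U^{-1}N_2=U^{-1}R_{\tilde g}U$ is a gradient on $\Omega$, by (2). Both cases contradict Lemma 2.1(ii). Hence $j=1$, and the same lemma shows that $Ux=\pm x+2w$ for some $w$. Since $R_{f^*}=-R_f$, the claim follows.

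(iii) With $\Omega=X$, the proof of (ii) gives $R_{\tilde f}=UR_f$, where $Ux=\pm x+2w$. Surjectivity of $R_f$ gives $R_{\tilde g}=R_gU^{-1}$. This is (1). ∎

Every nonexpansive matrix is a product of three linear members of $\mathcal R$: use the polar decomposition, and write the orthogonal factor as a product of two symmetric orthogonal matrices. Generic nonlinear products cannot be shortened at all.

**Corollary 3.3 (unique factorization).** *Let $k\ge1$. For generic $(R_1,\dots,R_k)\in\mathcal R^k$, every factorization $N_k=\tilde R_m\cdots\tilde R_1$ with $\tilde R_i\in\mathcal R$ has exactly $k$ factors that are not isometries. The $j$th of these, counted from the right, equals $UR_jU'$ for some isometries $U,U'$.*

*Proof.* By Theorem 3.1, $\tilde R_i\cdots\tilde R_1=U_iN_{j_i}$ for $0\le i\le m$. Nondegeneracy on $X$ gives $0=j_0\le j_1\le\dots\le j_m=k$. By surjectivity,
$$U_{i-1}^{-1}\tilde R_iU_{i-1}=U_{i-1}^{-1}U_i\,R_{j_i}\cdots R_{j_{i-1}+1},$$
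where an empty product is $\mathrm{Id}$. The left side is a gradient. Lemma 2.1(ii), applied to all blocks of consecutive factors, gives $j_i-j_{i-1}\le1$. Finally, no $R_j$ is an isometry, by nondegeneracy. ∎

Theorem 3.2 does not exhibit a specific identifiable pair, so we now give a checkable criterion. Two oblique functions $f,g$ are *in general position* if the following hold whenever $\sigma\in\Sigma_f$, $\tau\in\Sigma_g$ and $R_f(\sigma)\cap\tau\ne\varnothing$:

* $\operatorname{par}R_f(\sigma)+\operatorname{par}\tau=X$;
* if $\sigma$ and $\tau$ are walls, then the normals of $R_f(\sigma)$ and $\tau$ are not orthogonal.

**Theorem 3.4.** *Let $f$ and $g$ be oblique and in general position, and suppose that $\operatorname{dom}f$ is bounded or equal to $X$. Then $(f,g)$ is identifiable.*

*Proof.* Put $R=R_f$ and $N=R_gR_f$. One of $R\pm\mathrm{Id}$ is bounded, so $R$ is surjective by Brouwer's theorem.

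*Step 1: a common subdivision.* For $\sigma\in\Sigma_f$ and $\tau\in\Sigma_g$, put $[\sigma,\tau]=\sigma\cap R^{-1}(\tau)$. The nonempty sets of this form make up a subdivision $\Sigma$.

A point of $R(\sigma)\cap\tau$ lies in $\operatorname{ri}R(\sigma')\cap\operatorname{ri}\tau'$ for some faces $\sigma'$ of $\sigma$ and $\tau'$ of $\tau$. By general position, $R(\sigma')-\tau'$ is then a neighbourhood of $0$. Therefore
$$0\in\operatorname{int}\big(R(\sigma)-\tau\big)=\operatorname{ri}R(\sigma)-\operatorname{ri}\tau .$$
It follows that a nonempty $[\sigma,\tau]$ has codimension $\operatorname{codim}\sigma+\operatorname{codim}\tau$. It also follows that this set lies in $[\sigma'',\tau'']$ exactly when $\sigma\subseteq\sigma''$ and $\tau\subseteq\tau''$.

Call a wall of $\Sigma$ *new* if it has the form $[C,\tau]$, where $C$ is a cell of $\Sigma_f$ and $\tau$ is a wall of $\Sigma_g$. New walls exist because $R$ is surjective. The map $N$ is isometric on every cell of $\Sigma$ and folds every new wall.

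*Step 2: a gradient $G$ that is isometric on every cell of $\Sigma$ folds no new wall.* Suppose that $G$ folds $[C,\tau]$, and let $D,D'$ be the cells of $\Sigma_g$ that contain $\tau$.

Assume first that $\tau$ meets the boundary of $R(C)$. Then it meets $R(\sigma)$ for some wall $\sigma=C\cap C'$ of $\Sigma_f$. The ridge $[\sigma,\tau]$ lies in four walls, which in cyclic order are
$$[\sigma,D],\quad[C,\tau],\quad[\sigma,D'],\quad[C',\tau].$$
Let $\nu$ and $\eta$ be unit normals of $\sigma$ and $\tau$, and let $S$ be the linear part of $R$ on $C$. The linear part on $C'$ is $S\rho_\nu$. So the four walls have normals $\nu,\mu,\nu,\rho_\nu\mu$, where $\mu=S^{\mathsf T}\eta$. Since $S\nu$ is normal to $R(\sigma)$, general position says that $\mu$ is neither parallel nor orthogonal to $\nu$. This contradicts Lemma 2.2(ii).

Hence $\tau\subseteq\operatorname{int}R(C)$. If a wall $\tau'$ of $\Sigma_g$ shares a ridge $\pi$ with $\tau$, then Lemma 2.2(i), applied at $[C,\pi]$, shows that $G$ folds $[C,\tau']$. By the preceding argument, $\tau'\subseteq\operatorname{int}R(C)$ as well.

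Repeating this along the chains in Lemma 2.4(ii), we find that every wall of $\Sigma_g$ lies in $R(C)$. But $R(C)$ is a closed convex proper subset of $X$, so it misses an open half-space. This contradicts the second part of Lemma 2.4(ii).

*Step 3: conclusion.* Suppose that $R_{\tilde g}R_{\tilde f}=N$, where $\tilde f,\tilde g\in\Gamma_0(X)$. Then $R_{\tilde f}$ is intermediate for $N$, and hence isometric on every cell of $\Sigma$. By Step 2 and (C1), it is isometric on every cell of $\Sigma_f$. Lemma 2.4(i), with $V=X$, gives $R_{\tilde f}=U$ or $R_{\tilde f}=UR$ for an isometry $U$.

In the first case, $U^{-1}N=U^{-1}R_{\tilde g}U$ is a gradient that folds the new walls, contrary to Step 2. So $R_{\tilde f}=UR$. By Lemma 2.4(iii), the linear part of $U$ is $\pm\mathrm{Id}$. Since $R$ is surjective, $R_{\tilde g}=R_gU^{-1}$. ∎

**Corollary 3.5.**

(i) *Let $f,g$ be oblique, with $\operatorname{dom}f$ bounded or equal to $X$. Then $(f,g\circ U^{-1})$ is identifiable for Haar-almost every isometry $U$.*

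(ii) *Let $f$ and $g$ be maxima of $m\ge n+1$ and $m'\ge n+1$ affine functions. Then $(f,g)$ is identifiable for Lebesgue-almost every choice of the coefficients.*

*Proof.* (i) Write $Ux=Lx+v$. The function $g\circ U^{-1}$ is oblique, with subdivision $\{U(\tau)\mid\tau\in\Sigma_g\}$. For almost every orthogonal $L$, all of the finitely many nonorthogonality conditions hold. Fix such an $L$. If $\operatorname{par}R_f(\sigma)+L\operatorname{par}\tau\ne X$, then $R_f(\sigma)$ meets $U(\tau)$ only for $v$ in a proper affine subspace. So general position holds for almost every $v$.

(ii) By Example 2.3, both functions are oblique for almost all coefficients. The coefficients for which general position fails form a semialgebraic, hence measurable, set. Replacing $g$ by $g\circ U^{-1}$ acts on the coefficients of each affine piece by $(b,\beta)\mapsto(Lb,\beta-\langle Lb,v\rangle)$, which preserves Lebesgue measure. By the proof of (i) and Fubini's theorem, the exceptional set is null. ∎

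For instance, take two convex polygons in the plane with no right angles. In almost every relative position, no other ordered pair of closed convex sets has the same Douglas–Rachford operator. Indeed, no other equivalent pair consists of indicator functions.

**Remark 3.6 (symmetric linear relations).** The generic behaviour in the class of [3] is the opposite of Theorem 3.2(iii). Let $R_A$ and $R_B$ be symmetric matrices of norm less than $1$, with $R_A$ invertible. Such pairs form an open dense subset of that class.

Put $N=R_BR_A$. By a classical dimension count, the symmetric matrices $S$ with $SN=N^{\mathsf T}S$ form a space of dimension at least $n$, because $SN-N^{\mathsf T}S$ is always skew. This space contains $R_A$. For every $S$ in it close to $R_A$, both $S$ and $NS^{-1}$ are symmetric and nonexpansive. All the pairs $(S,NS^{-1})$ give the operator $T_{A,B}$, but only those with $S=\pm R_A$ are equivalent to the original pair.

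**Remark 3.7 (sharpness).** Identifiability does not hold on an open dense set. Suppose that $R_f$ is nonconstant and $R_g$ has Lipschitz constant less than $1$. For $c<1$ close to $1$, the pair $(cR_f,\,R_g(\cdot/c))\in\mathcal R^2$ has the same composition and is not of the form (1). Such pairs $(R_f,R_g)$ are dense.

The restriction $n\ge2$ is also needed. On the real line every $T_{f,g}$ is a proximal mapping $\operatorname{Prox}_h$, so it equals both $T_{0,h}$ and $T_{h,0}$. Identifiability then forces $R_f$ and $R_g$ to be isometries.

**Remark 3.8 (open problems).**

1. Does Theorem 3.1 hold for generic tuples of arbitrary nonexpansive maps? The case $k=1$ would say that a generic firmly nonexpansive mapping equals $T_{A,B}$ only when $R_A$ or $R_B$ is an isometry.
2. Consider smooth strongly convex pairs with the $C^\infty$ topology. In which dimensions is the scaling in Remark 3.7 generically the only ambiguity besides shift and duality?
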